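# A CHARACTERIZATION OF HIDDEN STRONG CONVEXITY FOR SMOOTH PROGRAMS WITH COMPACT FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which smooth nonlinear programs, with a nonempty compact feasible set and fewer equality constraints than variables, can be turned into strictly feasible, strongly convex programs. The permitted operations are a smooth change of variables, multiplication of the inequality constraints by positive functions, and alteration of the data outside the feasible set. The transformation is possible if and only if the feasible set is connected, the Mangasarian-Fromovitz condition holds on it, and every Kuhn-Tucker point satisfies a second order condition in which the multipliers are matrices. This condition is the usual strong second order condition when the ordinary multipliers form a simplex, and can be strictly stronger otherwise. It follows that, when the constraint violation is coercive, the hypotheses of the superlinear convergence theorem of Mayne and Polak describe, up to these operations, exactly the strongly convex programs with independent active gradients and strict complementary slackness.

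## 1. INTRODUCTION

Many algorithms for constrained optimization, such as that of Mayne and Polak [1], are shown to converge globally and superlinearly without any assumption of convexity. Global hypotheses are nevertheless made. In [1] the gradients of the most violated constraints must be linearly independent at *every* point, and the second order sufficiency conditions must hold at *every* Kuhn-Tucker point. How far from convex can such a program be? We show that, if the data are smooth and the constraint violation tends to infinity with $\|x\|$, it is a strongly convex program written in curvilinear coordinates with rescaled constraints. We deduce this, and a converse, from a necessary and sufficient condition for a smooth program with a compact feasible set to be of this kind.

Convexifying substitutions are known for many special classes of programs; see the survey by Xia [2]. Fatkhullin, He, Lan and Wolf [3] assume that a substitution exists, deduce that Kuhn-Tucker points are global minimizers, and obtain complexity bounds. (Their notion differs from ours: it permits no rescaling, but requires neither smoothness nor strong convexity.) Martin [4] characterizes the programs whose Kuhn-Tucker points are all global minimizers, by a property which does not supply a change of variables.

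For unconstrained problems there is a global Morse lemma: a smooth coercive function whose only critical point is a nondegenerate minimizer is quadratic in suitable coordinates. See Boumal, Criscitiello and Rebjock [5], who also treat manifolds of minimizers, and the earlier work of Grüne, Sontag and Wirth [6]. For constrained problems there are local normal forms [7,8], and a Morse theory [7] which counts nondegenerate Kuhn-Tucker points. We know of no earlier criterion for global convexification in the presence of constraints.

Constraints cause two difficulties. The first is local. A change of variables transfers curvature between the cost and the active constraints, and all of them must be made convex together. The obstructions turn out to be multipliers whose components are positive semidefinite matrices. When the ordinary multipliers form a simplex, the resulting test is the strong second order condition familiar from stability theory [9]. When they form a square it can be more demanding. The same distinction between simplices and other polytopes occurs in the theory of operator systems [10].

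The second difficulty is global. The cost may have any number of critical points on the faces of the feasible set, with multipliers of the wrong sign, so there is no single normal form at which to aim. We use a flow, much as in [5,6], to obtain polar coordinates in which the cost and the active constraints increase along rays, and we then compress the radius. That monotone functions are convexified by a sufficiently convex substitution was exploited, coordinate by coordinate, by Sun, McKinnon and Li [11]. Here monotonicity fails at the solution, and the compression must be switched on without destroying the convexity already obtained there.

The problem is stated precisely in §2. The local question is settled in §3 and the global one in §4. In §5 we return to the hypotheses of [1]. A lemma on convex extension is proven in the appendix.

## 2. THE PROBLEM

Let P denote the program

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\} \tag{2.1}$$

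where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^{m_e}$. The following is assumed throughout.

H1: $f$, $g$ and $h$ are smooth ($C^\infty$), and $d\triangleq n-m_e\ge1$.

Let $F$ be the feasible set and $L=f+\lambda^Tg+\mu^Th$ the Lagrangian. As in [1], let

$$\psi(x)\triangleq\max\{0;\ g^j(x),\ 1\le j\le m;\ |h^k(x)|,\ 1\le k\le m_e\} \tag{2.2}$$

$$I(x)\triangleq\{j\ge1\mid g^j(x)=\psi(x)\},\qquad I_e(x)\triangleq\{k\mid |h^k(x)|=\psi(x)\} \tag{2.3}$$

For feasible $x$, $I(x)$ is the active set. It is convenient to write $g^0\triangleq f$.

Let $M$ be the set of points at which $h=0$ and $h_x$ has rank $m_e$. It is a manifold of dimension $d$, with tangent spaces $T_xM$. The Mangasarian-Fromovitz condition (MF) holds at $x\in F$ if $x\in M$ and some $p\in T_xM$ satisfies $g^j_x(x)p<0$ for all $j\in I(x)$.

We call P a *strongly convex program* if $h$ is affine and of full rank, the Hessians of $g^0,\dots,g^m$ are bounded below on $\mathbb R^n$ by a positive multiple of the identity, and $g(x)<0$ for some feasible $x$.

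Let P′ be a second program of the same dimensions, with data $f',g',h'$ and feasible set $F'$. We call P and P′ *equivalent* if there exist a smooth diffeomorphism $\Phi$ of $\mathbb R^n$ with $\Phi(F')=F$, a neighbourhood $U$ of $F'$, and smooth positive functions $w_j$ on $U$, such that $h'=h\circ\Phi$ on $U$ and

$$f'=f\circ\Phi,\qquad g'^j=w_j\,(g^j\circ\Phi)\qquad\text{on }\{y\in U\mid h'(y)=0\} \tag{2.4}$$

This is an equivalence relation. It preserves the cost on the feasible set, active sets, Kuhn-Tucker points, MF, linear independence of the active gradients and strict complementary slackness. The factors $w_j$ cannot be dispensed with. A constraint function may have several strict local minima inside $F$, which have no bearing on the program and which no change of variables removes.

Our problem is to decide when P is equivalent to a strongly convex program.

## 3. LOCAL CONVEXIFICATION

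Let $\hat x$ be a Kuhn-Tucker point at which MF holds, and let $J\triangleq\{0\}\cup I(\hat x)$. A *parametrization* is a diffeomorphism $\kappa$ from a neighbourhood of $0\in\mathbb R^d$ onto a neighbourhood of $\hat x$ in $M$, with $\kappa(0)=\hat x$. Fix one, $\kappa_0$, and let $a_j=(a_j^1,\dots,a_j^d)$ and $B_j$ be the gradient and Hessian of $g^j\circ\kappa_0$ at $0$.

A *matrix multiplier* is a family $(Z_j)_{j\in J}$ of symmetric positive semidefinite $d\times d$ matrices, not all zero, such that

$$\sum_{j\in J}a_j^kZ_j=0,\quad k=1,\dots,d;\qquad\quad Z_ja_j=0,\quad j\in I(\hat x) \tag{3.1}$$

We say that $\hat x$ satisfies the *matrix second order condition* if

$$\sum_{j\in J}\operatorname{tr}(Z_jB_j)>0\quad\text{for every matrix multiplier} \tag{3.2}$$

Given $K>0$, we write

$$\phi_0\triangleq f,\qquad \phi_j\triangleq e^{Kg^j}-1,\quad j=1,\dots,m \tag{3.3}$$

For $j\ge1$, $\phi_j$ is the product of $g^j$ and a smooth positive function.

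**Proposition 1**

The following are equivalent.

(i) $\hat x$ satisfies (3.2).

(ii) For some parametrization $\kappa$ and some $K>0$, the functions $\phi_j\circ\kappa$, $j\in J$, have positive definite Hessians at $0$.

(iii) For some parametrization $\kappa$ and some smooth positive functions $w_j$ defined near $\hat x$, with $w_0=1$, the functions $(w_jg^j)\circ\kappa$, $j\in J$, have positive definite Hessians at $0$.

**Proof**

Clearly (ii) implies (iii). In (iii) we may suppose, after a linear change of variables and a constant scaling, that $\kappa_0^{-1}\circ\kappa$ has the identity as its derivative at $0$ and that $w_j(\hat x)=1$. Let $\Gamma^1,\dots,\Gamma^d$ be the Hessians at $0$ of the components of $\kappa_0^{-1}\circ\kappa$, and let $b_j$ be the gradient of $w_j\circ\kappa$ at $0$, so that $b_0=0$. The Hessians in (iii) are then

$$A_j(\Gamma,b)=B_j+\sum_ka_j^k\Gamma^k+a_jb_j^T+b_ja_j^T \tag{3.4}$$

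Let $\Gamma$ range over all families of symmetric matrices and $b$ over all families of vectors with $b_0=0$. A family of symmetric matrices $Z_j$ satisfies (3.1) if and only if

$$\sum_j\operatorname{tr}(Z_jA_j(\Gamma,b))=\sum_j\operatorname{tr}(Z_jB_j)\quad\text{for all }(\Gamma,b) \tag{3.5}$$

Hence (iii) implies (i).

Now assume (i). Suppose that the affine space of families (3.4) does not meet the open cone of positive definite families. Separation yields positive semidefinite $Z_j$, not all zero, such that $\sum_j\operatorname{tr}(Z_jA_j(\Gamma,b))\le0$ for all $(\Gamma,b)$. An affine function which is bounded above is constant, so (3.5) holds. Thus $(Z_j)$ is a matrix multiplier violating (3.2).

Hence some $(\Gamma,b)$ makes every $A_j$ positive definite. Let $\kappa$ be the composition of $\kappa_0$ with the map whose components are $y^k+\frac12y^T\Gamma^ky$. The Hessian of $g^j\circ\kappa$ at $0$ is $A_j(\Gamma,0)$. It is positive definite if $j=0$, and positive definite on $a_j^\perp$ otherwise. For $j\ge1$ the Hessian of $\phi_j\circ\kappa$ is $K[A_j(\Gamma,0)+Ka_ja_j^T]$, which is positive definite for large $K$ by Finsler's lemma. □

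By (iii), condition (3.2) is independent of $\kappa_0$ and is preserved by equivalence. The proof also shows that it can be tested by solving a system of linear matrix inequalities.

We next compare (3.2) with the classical condition. By MF, the set

$$\Lambda\triangleq\{\lambda\in\mathbb R^J\mid\lambda\ge0,\ \lambda^0=1,\ \textstyle\sum_j\lambda^ja_j=0\}$$

of ordinary multipliers is a polytope. Each $\lambda\in\Lambda$ determines $\mu$, and, since $\nabla_xL=0$, the matrix $B(\lambda)\triangleq\sum_j\lambda^jB_j$ represents the restriction of $L_{xx}(\hat x,\lambda,\mu)$ to $T_{\hat x}M$. The *strong second order condition* requires that, for every $\lambda\in\Lambda$, $B(\lambda)$ be positive definite on

$$N(\lambda)\triangleq\{y\mid\langle a_j,y\rangle=0\text{ for all }j\in I(\hat x)\text{ with }\lambda^j>0\} \tag{3.6}$$

**Proposition 2**

(i) Condition (3.2) implies the strong second order condition.

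(ii) The converse holds if $\Lambda$ is a simplex, and in particular if the active gradients are linearly independent.

**Proof**

(i) If $\lambda\in\Lambda$ and $0\ne y\in N(\lambda)$, then $Z_j=\lambda^jyy^T$ is a matrix multiplier, and (3.2) reads $y^TB(\lambda)y>0$.

(ii) The vertices $\lambda_1,\dots,\lambda_q$ of $\Lambda$ are linearly independent, and by MF they generate the cone $\{z\ge0\mid\sum_jz^ja_j=0\}$. Let $(Z_j)$ be a matrix multiplier. For each $y$ the vector $(y^TZ_jy)_{j\in J}$ lies in this cone. Its coordinates with respect to $\lambda_1,\dots,\lambda_q$ are therefore nonnegative quadratic forms in $y$. Thus

$$Z_j=\sum_k\lambda_k^jX_k$$

where the $X_k$ are positive semidefinite and not all zero. For $j\in I(\hat x)$ we have $a_j^TZ_ja_j=0$, so $X_ka_j=0$ whenever $\lambda_k^j>0$. Hence the range of $X_k$ lies in $N(\lambda_k)$, and

$$\sum_j\operatorname{tr}(Z_jB_j)=\sum_k\operatorname{tr}(X_kB(\lambda_k))>0\qquad □$$

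Without the assumption on $\Lambda$, matrices are really needed.

**Proposition 3**

Consider the program in $x=(u,v,t)\in\mathbb R\times\mathbb R\times\mathbb R^2$ with $f=-u-v$ and

$$g^{1,2}=u+\tfrac34\|t\|^2\pm(t_1^2-t_2^2),\qquad g^{3,4}=v+\tfrac34\|t\|^2\pm2t_1t_2,\qquad g^5=f-1 \tag{3.7}$$

Its feasible set is compact and connected, MF holds on it, and its only Kuhn-Tucker point satisfies the strong second order condition. Yet no smooth change of variables makes $F$ convex and $f$ convex on $F$.

**Proof**

On $F$ we have $u,v\le-\frac34\|t\|^2$ and $u+v\ge-1$, so $F$ is compact. The path $(s^2u,s^2v,st)$, $0\le s\le1$, joins each feasible point to $0$ in $F$.

Suppose that $\sum_{j=0}^5\lambda^j\nabla g^j(x)=0$ at a feasible $x$, where $0\ne\lambda\ge0$ and the inactive constraints have zero coefficients. The $u$ and $v$ components give

$$\lambda^1+\lambda^2=\lambda^3+\lambda^4=\lambda^0+\lambda^5$$

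and this number is positive. Taking the scalar product with $(2u,2v,t)$ gives $(\lambda^0+\lambda^5)f(x)=0$. Hence $x=0$, $\lambda^5=0$ and $\lambda^0>0$. Thus MF holds on $F$, the only Kuhn-Tucker point is $0$, and $\Lambda$ is a square. For each $\lambda\in\Lambda$, $N(\lambda)$ is the $t$-plane, and for some $\alpha,\beta\in[-1,1]$

$$L=\tfrac32\|t\|^2+\alpha(t_1^2-t_2^2)+2\beta t_1t_2\ge(\tfrac32-\sqrt2)\|t\|^2$$

So the strong second order condition holds.

Take $\kappa_0$ to be the identity. Let $Z_0$ be the orthogonal projection onto the $t$-plane, and let $Z_1,\dots,Z_4$ be the projections onto the lines in this plane spanned by $(0,1)$, $(1,0)$, $(1,-1)$ and $(1,1)$. Since $Z_1+Z_2=Z_3+Z_4=Z_0$, this is a matrix multiplier. Each $\operatorname{tr}(Z_jB_j)$, $1\le j\le4$, equals $-\frac12$, so the sum in (3.2) is $-2$.

Suppose that $F$ and $f|_F$ are convex in some coordinates, which we normalize as in (3.4). The origin is a limit of interior points of $F$ and, for each $j=1,\dots,4$, of feasible points at which $g^j$ alone is active. By continuity $A_0(\Gamma,0)$ is positive semidefinite, and $A_j(\Gamma,0)$ is positive semidefinite on $a_j^\perp$. The left side of (3.5) is then nonnegative, a contradiction. □

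## 4. GLOBAL CONVEXIFICATION

In Proposition 4 we assume that $F$ is nonempty and compact, and that:

C1: $F$ is connected.

C2: MF holds at every point of $F$.

C3: Every Kuhn-Tucker point satisfies the matrix second order condition.

For use in §5 we allow a margin $\tau\ge0$ of infeasibility. Let

$$S\triangleq\{x\in M\mid\psi(x)\le\tau\},\qquad S_0\triangleq F,\qquad S_j\triangleq\{x\in S\mid j\in I(x)\},\quad j\ge1 \tag{4.1}$$

We call $p\in T_xM$ *ascending* at $x$ if $g^j_x(x)p>0$ for every $j\in\{0,\dots,m\}$ such that $x\in S_j$.

**Proposition 4**

Suppose that $S$ is compact and that each point of $S\setminus F$ has an ascending vector. (Both conditions hold if $\tau=0$.) Then $S$ is connected and there is exactly one Kuhn-Tucker point $\hat x$. Moreover there exist $K>0$ and a diffeomorphism $\Psi$ from $\mathbb R^d$ onto an open subset of $M$ containing $S$, with $\Psi(0)=\hat x$, such that for $j=0,\dots,m$:

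(i) if $\hat x\in S_j$, the Hessian of $\phi_j\circ\Psi$ at $0$ is positive definite;

(ii) if $y\ne0$ and $\Psi(y)\in S_j$, then $\langle y,\nabla(\phi_j\circ\Psi)(y)\rangle>0$.

**Proof**

(a) By Gordan's theorem and C2, a feasible point has an ascending vector if and only if it is not a Kuhn-Tucker point. Since the $S_j$ are closed, a smooth vector field which is ascending at a point is ascending near it. In particular the set of Kuhn-Tucker points is closed. It is nonempty, since $f$ has a minimizer on $F$.

(b) Let $\hat x$ be a Kuhn-Tucker point, and take $\kappa$ and $K$ from Proposition 1(ii). Let $B$ be an open ball about $0$ on which the $\phi_j\circ\kappa$, $j\in J$, have positive definite Hessians and the remaining constraints are negative. The program restricted to $B$ is convex and has $0$ as a Kuhn-Tucker point, so $f\ge f(\hat x)$ on $F\cap\kappa(B)$. If $0\ne y\in B$ and $\kappa(y)\in S_j$, then $j\in J$, and strict convexity gives

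$$\langle y,\nabla(\phi_j\circ\kappa)(y)\rangle>\phi_j(\kappa(y))-\phi_j(\hat x)\ge0 \tag{4.2}$$

Hence the image $E_{\hat x}$ under $\kappa$ of the radial field $y\mapsto y$ is ascending on $\kappa(B)\setminus\{\hat x\}$. By (a), the Kuhn-Tucker points are isolated, and therefore finite in number.

(c) Cover $S$ by the sets $\kappa(B)$ and by finitely many open sets carrying ascending fields. Combine all these fields by a compactly supported partition of unity whose sum is one near $S$. The result is a smooth field $V$ on $M$, with compact support, which is ascending at each point of $S$ other than the Kuhn-Tucker points. A Kuhn-Tucker point $\hat x$ lies in only one set of the cover, so $V=E_{\hat x}$ near $\hat x$. Let $\sigma_t$, $t\in\mathbb R$, be the flow of $V$.

(d) Let $x\in S$ and $x(t)\triangleq\sigma_{-t}(x)$, $t\ge0$. Kuhn-Tucker points are fixed by the flow. At any other $x\in S$, each $g^j$, $j\in I(x)$, has negative derivative along $x(t)$. So, for a short time, $\psi$ decreases strictly if $x\notin F$ and remains zero if $x\in F$. Since $S$ is closed, $x(t)$ remains in $S$ and $\psi(x(t))$ is nonincreasing.

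The set of accumulation points of $x(t)$ as $t\to\infty$ is nonempty and invariant, and $\psi$ is constant on it. It therefore lies in $F$. If $x\in F$, then $f(x(t))$ decreases strictly unless $x$ is a Kuhn-Tucker point, and the same argument shows that the accumulation points are Kuhn-Tucker points.

(e) The basin $\{x\in M\mid\sigma_{-t}(x)\to\hat x\}$ of a Kuhn-Tucker point contains a neighbourhood of $\hat x$, and so is open. An orbit which accumulates at a point of a basin lies in that basin. By (d) the basins cover $F$, and hence also $S$. They are disjoint, so by C1 there is only one. Every point of $S$ is joined to $\hat x$ by its orbit, so $S$ is connected.

(f) For small $y$ and all $t\ge0$ we have $\sigma_{-t}(\kappa(y))=\kappa(e^{-t}y)$. Hence, for any $y\in\mathbb R^d$,

$$\Psi(y)\triangleq\sigma_t(\kappa(e^{-t}y)) \tag{4.3}$$

is independent of $t$ for large $t$. On each ball a single $t$ can be used, so $\Psi$ is an injective local diffeomorphism. Its image is the basin of $\hat x$. It agrees with $\kappa$ near $0$, which gives (i), and it carries the radial field to $V$, which gives (ii). □

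We now show that these two properties suffice for all the functions to be convexified by one radial map.

**Proposition 5**

For $j=0,\dots,m$ let $G_j:\mathbb R^d\to\mathbb R$ be smooth and let $D_j\subset\mathbb R^d$ be compact. Suppose that $\nabla^2G_j(0)$ is positive definite if $0\in D_j$, and that $\langle y,\nabla G_j(y)\rangle>0$ for all $y\in D_j\setminus\{0\}$. Then there is a diffeomorphism $R$ of $\mathbb R^d$ such that, for each $j$, the Hessian of $G_j\circ R$ is positive definite on $R^{-1}(D_j)$.

**Proof**

Choose $r_0>0$ so that each $\nabla^2G_j$ is positive definite on $D_j\cap\{\|y\|\le2r_0\}$, and $\bar r>2r_0$ so that $\|y\|<\bar r$ on every $D_j$. There exist $\nu,N>0$ such that

$$\langle\theta,\nabla G_j(y)\rangle\ge\nu,\qquad\|\nabla G_j(y)\|\le N,\qquad\|\nabla^2G_j(y)\|\le N \tag{4.4}$$

whenever $y=r\theta\in D_j$, $\|\theta\|=1$ and $r\ge r_0$. Fix

$$b>\max\{4N^2/(\nu^2r_0),\ 4N/\nu\} \tag{4.5}$$

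Let $v\ge0$ be a smooth function on $[0,\infty)$, with compact support, which vanishes on $[0,r_0]$ and equals $A\exp(br-1/(r-r_0))$ on $(r_0,\bar r]$. Then $v'\ge bv$ on $[0,\bar r]$. Take $A$ so large that

$$v>\max\{\bar r,\ 2N\bar r^2/\nu\}\quad\text{on }[2r_0,\bar r] \tag{4.6}$$

Let $u(r)\triangleq r+v(r)$, and let $r(\rho)$ be the solution of $\rho\,dr/d\rho=u(r)$ which equals $\rho$ for $\rho\le r_0$. It is an increasing diffeomorphism of $[0,\infty)$. Hence $R(\rho\theta)\triangleq r(\rho)\theta$ defines a diffeomorphism of $\mathbb R^d$. It is the identity for $\rho<r_0$, where there is nothing to prove.

Let $z(t)=e^{\ell(t)}\theta(t)$, $\|\theta\|=1$, move with constant nonzero velocity, and let $y(t)=R(z(t))=r\theta$. The radial and tangential parts of $\ddot z=0$ give

$$\ddot\ell=\|\dot\theta\|^2-\dot\ell^2,\qquad\ddot\theta=-\|\dot\theta\|^2\theta-2\dot\ell\dot\theta$$

Since $\dot r=u\dot\ell$, we have $\ddot r=v'\dot r^2/u+u\|\dot\theta\|^2$. Substituting in $\ddot y=\ddot r\theta+2\dot r\dot\theta+r\ddot\theta$ yields

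$$\ddot y=\Big(\frac{v'}u\dot r^2+v\|\dot\theta\|^2\Big)\theta+\frac{2v}u\dot r\dot\theta \tag{4.7}$$

We must show that

$$\frac{d^2}{dt^2}G_j(y)=\dot y^T\nabla^2G_j(y)\dot y+\langle\nabla G_j(y),\ddot y\rangle \tag{4.8}$$

is positive when $y\in D_j$ and $r\ge r_0$. From $u\ge r_0$ and (4.5),

$$\frac{2Nv}u|\dot r|\,\|\dot\theta\|\le\frac{2N^2v}{\nu u^2}\dot r^2+\frac\nu2v\|\dot\theta\|^2\le\frac\nu2\Big(\frac{bv}u\dot r^2+v\|\dot\theta\|^2\Big)$$

Hence, from (4.4) and (4.7),

$$\langle\nabla G_j(y),\ddot y\rangle\ge\frac\nu2\Big(\frac{bv}u\dot r^2+v\|\dot\theta\|^2\Big)\ge0 \tag{4.9}$$

If $r\le2r_0$, the first term on the right of (4.8) is positive, and so is the sum. If $r\ge2r_0$, then $v/u>\frac12$, and by (4.5) and (4.6) the middle expression in (4.9) exceeds $N(\dot r^2+r^2\|\dot\theta\|^2)=N\|\dot y\|^2$. Again (4.8) is positive. □

Two classical results are needed. By Tietze's theorem [12], a closed, connected, locally convex subset of $\mathbb R^d$ is convex. By Palais' theorem [13], a diffeomorphism from a neighbourhood of a closed solid ellipsoid in $\mathbb R^n$ onto an open subset of $\mathbb R^n$ agrees, on the ellipsoid, with a diffeomorphism of $\mathbb R^n$.

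**Theorem 1**

Let H1 hold and let $F$ be nonempty and compact. Then P is equivalent to a strongly convex program if and only if C1, C2 and C3 hold.

**Proof**

A strongly convex program satisfies C1 and C2. It satisfies Proposition 1(iii) with $\kappa$ affine and $w_j=1$, and hence C3. All three conditions are preserved by equivalence, so they are necessary.

Conversely, apply Proposition 4 with $\tau=0$, and then Proposition 5 to the functions $\phi_j\circ\Psi$ and the sets $\Psi^{-1}(S_j)$. Let $\Theta\triangleq\Psi\circ R$ and $G_j\triangleq\phi_j\circ\Theta$. The set

$$C\triangleq\Theta^{-1}(F)=\{z\in\mathbb R^d\mid G_j(z)\le0,\ j\ge1\}$$

is compact and connected. The Hessian of $G_0$ is positive definite on $C$, and that of $G_j$, $j\ge1$, is positive definite at its zeros in $C$. Proposition A1 supplies smooth strongly convex functions $\tilde G_j$ on $\mathbb R^d$ which define the same set $C$. Near $C$, $\tilde G_0=G_0$ and each other $\tilde G_j$ is a smooth positive multiple of $G_j$.

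It remains to extend $\Theta$. Let $D\subset\mathbb R^d$ be a closed ball containing $C$ in its interior. For $(z,s)\in\mathbb R^d\times\mathbb R^{m_e}$ let

$$\Theta_1(z,s)\triangleq\Theta(z)+h_x(\Theta(z))^Ts,\qquad\Theta_2(z,s)\triangleq(z,h(\Theta_1(z,s)))$$

Both maps are injective on the compact set $D\times\{0\}$ and have invertible derivatives there. They are therefore diffeomorphisms on a neighbourhood of this set. The map $\bar\Theta\triangleq\Theta_1\circ\Theta_2^{-1}$ satisfies $\bar\Theta(z,0)=\Theta(z)$ and $h(\bar\Theta(z,s))=s$. Its domain contains a thin closed ellipsoid with $C\times\{0\}$ in its interior. By Palais' theorem, $\bar\Theta$ agrees there with a diffeomorphism $\Phi$ of $\mathbb R^n$. Under $\Phi$, P is equivalent to

$$\min\{\tilde G_0(z)+\|s\|^2\mid\tilde G_j(z)+\|s\|^2\le0,\ j=1,\dots,m;\ s=0\} \tag{4.10}$$

This program inherits MF, so it has a strictly feasible point and is strongly convex. □

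Unbounded feasible sets can be treated one level set at a time.

**Corollary**

Suppose that $\{x\in F\mid f(x)\le a\}$ is nonempty, compact and connected, that MF holds on it, and that every Kuhn-Tucker point in it satisfies (3.2) and has cost less than $a$. Then P, with the additional constraint $f-a\le0$, is equivalent to a strongly convex program.

**Proof**

A Fritz John point of the new program is one of P, and hence is a Kuhn-Tucker point of P. The additional constraint is inactive there. So the new program satisfies C1, C2 and C3. □

## 5. THE HYPOTHESES OF MAYNE AND POLAK

Apart from differentiability and boundedness of the iterates, the superlinear convergence theorem of [1] assumes the following.

H2: At every $x\in\mathbb R^n$, the gradients $\nabla g^j(x)$, $j\in I(x)$, and $\nabla h^k(x)$, $k\in I_e(x)$, form a linearly independent family.

H3: At every Kuhn-Tucker point the active inequality constraints have positive multipliers, and $L_{xx}$ is positive definite on the null space of the active gradients.

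We add a growth condition.

HG: $\psi(x)\to\infty$ as $\|x\|\to\infty$.

**Proposition 6**

If H2 and HG hold, then $F$ is nonempty, compact and connected.

**Proof**

At an infeasible point, $\psi$ is the maximum of the functions $g^j$ and $\pm h^k$, and for each $k$ at most one sign attains it. By H2 there is a vector along which every function attaining the maximum has derivative less than $-1$. The same vector serves at all nearby points. Hence a minimizer of $\psi$, which exists by HG, is feasible. Compactness of $F$ also follows from HG.

Let $0<\varepsilon<T$. A partition of unity yields a smooth vector field, with compact support disjoint from $F$, along which $\psi$ is nonincreasing, and decreases at a rate of at least one while $\varepsilon\le\psi\le T$. Its flow at time $T$ fixes $F$ and maps $\{\psi\le T\}$ into $\{\psi\le\varepsilon\}$. Applying this map, with $T$ large, to a line segment shows that any two feasible points are joined by a path in $\{\psi\le\varepsilon\}$.

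If two disjoint open sets cover $F$, then by HG they cover $\{\psi\le\varepsilon\}$ for small $\varepsilon$. So they cannot both meet $F$. □

We can now answer the question posed in §1.

**Theorem 2**

Let H1 hold. The following are equivalent.

(i) P is equivalent to a program satisfying H2, H3 and HG.

(ii) P is equivalent to a strongly convex program which has a compact feasible set, linearly independent active gradients at each feasible point, and strict complementary slackness at its solution.

**Proof**

A program satisfying H2, H3 and HG has a nonempty, compact, connected feasible set by Proposition 6. At feasible points H2 is linear independence of the active gradients, which gives C2. By H3 and Proposition 2(ii), C3 holds. Theorem 1 now gives (ii).

Conversely, consider a strongly convex program as in (ii). Compactness implies that $m\ge1$. After an affine change of variables, $x=(z,s)$, $h=s$ and $g(0)<0$. Let $\pi_j$ be the Minkowski gauge of the compact convex set $\{z\mid g^j(z,0)\le0\}$. On the boundary of this set $\langle z,\nabla_zg^j(z,0)\rangle>0$, so $\pi_j$ is smooth for $z\ne0$.

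Let $\chi$ be smooth, nondecreasing and constant near $0$, with $\chi(t)=t-1$ for $t\ge\frac12$. Replace $g^j$ by $\chi(\pi_j(z))$. On $\{s=0\}$ the old and new functions have the same sign, and both have nonzero gradient on their common zero set. Their ratio therefore extends to a smooth positive function, and the new program is equivalent to the old one. It satisfies HG. It satisfies H3 by Theorem 1, Proposition 2(i) and strict complementary slackness.

To verify H2, let $x=(z,s)$ be any point. In the new program $\pi_j(z)\le1+\psi(x)$ for all $j$, with equality precisely when $j\in I(x)$. Hence, with $z'\triangleq z/(1+\psi(x))$, the point $(z',0)$ is feasible and has active set $I(x)$. By homogeneity $\nabla\pi_j(z)=\nabla\pi_j(z')$ for $j\in I(x)$. The gradients listed in H2 are thus among the active gradients at $(z',0)$, and are independent. □

In particular, a program satisfying H1, H2, H3 and HG has just one Kuhn-Tucker point. Any bounded sequence whose accumulation points are Kuhn-Tucker points, which is the conclusion of Theorem 2(iii) of [1], therefore converges to the global minimizer.

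Some growth condition is needed. The program

$$\min\{x_1^2+x_2^2\mid(x_1^2-1)e^{x_2}=0\}$$

satisfies H2 and H3 and has the two Kuhn-Tucker points $(\pm1,0)$.

Equivalence says nothing about the original functions far from $F$, where a penalty algorithm may operate. For inequality constraints, H2 permits convexification there as well.

**Theorem 3**

Let $m_e=0$ and let H1, H2, H3 and HG hold. For every $\tau>0$ there exist a diffeomorphism $\Phi$ of $\mathbb R^n$ and constants $K,c_0>0$ such that:

(i) the set $C\triangleq\{z\mid\psi(\Phi(z))\le\tau\}$ is convex, and $e^{K\psi}\circ\Phi$ is convex on $C$;

(ii) for all $c\ge c_0$, the penalty function $[f+c(e^{K\psi}-1)]\circ\Phi$ is strongly convex on $C$.

**Proof**

By HG, $S$ is compact, and by H2 each point of $S\setminus F$ has an ascending vector. Conditions C1, C2 and C3 were verified in the proof of Theorem 2. Apply Propositions 4 and 5 with the given $\tau$. By Palais' theorem there is a diffeomorphism $\Phi$ of $\mathbb R^n$ which agrees with $\Psi\circ R$ near $(\Psi\circ R)^{-1}(S)$. Then $C=\Phi^{-1}(S)$, and $G_j\triangleq\phi_j\circ\Phi$ has a positive definite Hessian on the compact set $C_j\triangleq\Phi^{-1}(S_j)$. Let

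$$\Omega\triangleq(e^{K\psi}-1)\circ\Phi=\max\{0,G_1,\dots,G_m\}$$

(i) In $C$, the function $G_j$ attains this maximum only on $C_j$. So $\Omega$ is convex near each point of $C$. Hence $C=\{\Omega\le e^{K\tau}-1\}$ is locally convex. It is compact and connected, so it is convex by Tietze's theorem, and $\Omega$ is convex on it.

(ii) The function $G_0+c\Omega$ is the maximum of $G_0$ and the functions $G_0+cG_j$, $j\ge1$. In $C$ these attain the maximum only on $C_0$ and $C_j$ respectively. By compactness there exist $\varepsilon,c_0>0$ such that, for $c\ge c_0$, their Hessians exceed $2\varepsilon$ times the identity on these sets. Hence $G_0+c\Omega-\varepsilon\|z\|^2$ is convex near each point of $C$, and therefore on $C$. □

The term $e^{K\psi}-1$ cannot be replaced by $\psi$. The program with $n=1$, $f=x-x^2$ and $g=(-x,\ x-\frac14)$ satisfies the hypotheses. Suppose that $f+c\psi$, with $c\ge1$, were convex near the solution $x=0$ in some smooth coordinate. Then $f$ and $f-cx$ would both have nonnegative second derivatives there in that coordinate. So would their convex combination $f-x=-x^2$, which is impossible.

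## 6. CONCLUSION

For a smooth program with a nonempty compact feasible set, there are only three obstructions to equivalence with a strongly convex program: disconnectedness, failure of the Mangasarian-Fromovitz condition, and a matrix multiplier violating (3.2). When the constraint violation is coercive, the hypotheses of [1] remove all three. Conversely, the requirement in H2 at infeasible points excludes no equivalence class of the strongly convex programs in Theorem 2(ii), since it can be met by a suitable choice of constraint functions.

These are existence results. The change of variables is constructed from the solution, and we have not bounded its distortion, so no complexity estimate is claimed. Theorem 3 is confined to inequality constraints. We have also not characterized equivalence to a smooth program which is merely convex. By (3.5) the weak form of inequality (3.2) is then necessary, but higher order terms must also be expected to matter.

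## APPENDIX

The smoothing device in part (c) of the following proof is that of Ghomi [14].

**Proposition A1**

Let $G_0,\dots,G_m$ be smooth on $\mathbb R^d$, and let $C\triangleq\{z\mid G_j(z)\le0,\ j\ge1\}$ be nonempty, compact and connected. Suppose that $\nabla^2G_0$ is positive definite on $C$ and that, for $j\ge1$, $\nabla^2G_j$ is positive definite on $\{z\in C\mid G_j(z)=0\}$. Then there exist smooth strongly convex functions $\tilde G_0,\dots,\tilde G_m$ on $\mathbb R^d$ such that:

(i) near $C$, $\tilde G_0=G_0$ and $\tilde G_j=w_jG_j$ for $j\ge1$, with $w_j$ smooth and positive;

(ii) $C=\{z\mid\tilde G_j(z)\le0,\ j\ge1\}$.

**Proof**

(a) In a small ball about any of its points, $C$ is defined by convex inequalities. By Tietze's theorem $C$ is convex.

(b) Fix $j\ge1$, and write $G=G_j$ and $\Sigma=\{z\in C\mid G(z)=0\}$. If $\Sigma$ is empty, take $\tilde G_j=\|z\|^2-A$ with $A$ large. Otherwise,

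$$\langle\nabla G(x),z-x\rangle<0\quad\text{for all }x\in\Sigma,\ z\in C\setminus\{x\}$$

because $G$ is nonpositive on the segment $[x,z]$, vanishes at $x$, and has positive second derivative there.

Choose $\eta>0$ so that $\nabla^2G$ is positive definite at all points at distance at most $2\eta$ from $\Sigma$. By compactness there is a $\delta>0$ such that the above scalar product is at most $-3\delta$ whenever $\|z-x\|\ge\eta/2$. Let $W$ be the closed $\zeta$-neighbourhood of $\Sigma$, and let

$$q_x(z)\triangleq G(x)+\langle\nabla G(x),z-x\rangle+\varepsilon\|z-x\|^2,\qquad E(z)\triangleq\max_{x\in W}q_x(z)$$

If $\zeta,\varepsilon>0$ are small enough, then $G\ge-\delta$ on $W$ and, for all $x\in W$ and $z\in C\cup W$,

$$q_x(z)\le G(z)\ \text{ if }\|z-x\|\le\eta,\qquad\quad q_x(z)\le-\delta\ \text{ if }\|z-x\|\ge\eta$$

The first inequality follows from Taylor's theorem and the second from uniform continuity. Hence $E=G$ on $W$, and $E\le\max\{G,-\delta\}<0$ on $C\setminus\Sigma$. Also $E-\varepsilon\|z\|^2$ is a maximum of affine functions, and so is convex.

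(c) Let $E_s$ be the convolution of $E$ with a smooth probability density supported in the ball of radius $s$ about $0$. Its Hessian is at least $2\varepsilon$ times the identity. Let $\chi$ be smooth, supported in the interior of $W$, and equal to one near $\Sigma$. Put

$$\tilde G_j\triangleq E_s+\chi\,(E-E_s)$$

This function is smooth, and equals $G$ on a neighbourhood of $\Sigma$ which does not depend on $s$. As $s\to0$, the second term tends to zero in $C^2$, and $\tilde G_j\to E$ uniformly on $C$. So, for small $s$, $\tilde G_j$ is strongly convex and is negative on $C\setminus\Sigma$. Set $w_j=1$ near $\Sigma$ and $w_j=\tilde G_j/G$ near $C\setminus\Sigma$.

(d) For $G=G_0$ take $\Sigma=C$. Then $W$ is convex and, for small $\zeta$ and $\varepsilon$, Taylor's theorem gives $E=G$ on $W$. The construction in (c) yields a smooth strongly convex $\tilde G_0$ which equals $G_0$ near $C$. This proves (i).

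(e) The set $\{z\mid\tilde G_j(z)\le0,\ j\ge1\}$ is convex, and hence connected. By (i), $C$ is a nonempty subset of it which is both relatively open and closed. This proves (ii). □
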